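# A SHORT PROOF OF THE GREEDY BOUNDS FOR MAXIMIZING SUBMODULAR SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $z$ be a submodular function on the subsets of a finite set, and suppose that adding one element never lowers $z$ by more than $\theta$. Nemhauser, Wolsey and Fisher bounded the error of the greedy heuristic for $\max\{z(S): |S|\le K\}$ in terms of $K$, $\theta$ and the number of elements selected, and gave examples that attain the bounds. Their proof solves a parametric linear program through its dual.

We give a short, self-contained proof of their whole theorem. All the bounds follow from one quantity that shrinks by the factor $(K-1)/K$ at every iteration, and one explicit function supplies all the worst cases. A restriction on $\theta$ in the original statement is removed, and a slip at an endpoint is corrected. For nondecreasing $z$ and $\theta=0$, our derivation of the bound reduces to the familiar one. The simplification concerns the general theorem.

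*Key words:* Greedy Algorithm, Heuristics, Submodular Set Functions, Worst-Case Analysis.

## 1. Introduction

Nemhauser, Wolsey and Fisher [11], extending work of Cornuéjols, Fisher and Nemhauser [6] on location problems, studied the problem

$$Z=\max_{S\subseteq N}\{z(S): |S|\le K\},\tag{1.1}$$

where $N$ is finite, $1\le K\le |N|$, and $z$ is *submodular*, that is,

$$z(A)+z(B)\ge z(A\cup B)+z(A\cap B),\qquad A,B\subseteq N.\tag{1.2}$$

Write $\rho_j(S)=z(S\cup\{j\})-z(S)$. For real $\theta$, let $C(\theta)$ be the class of submodular functions with $\rho_j(S)\ge-\theta$ whenever $j\notin S$. Thus $C(0)$ consists of the nondecreasing submodular functions. Put

$$\alpha=\frac{K-1}{K},\qquad D=Z-z(\emptyset)+K\theta,$$

with the convention $0^0=1$.

The greedy heuristic repeatedly adds an element of largest gain, until it has $K$ elements or no gain is positive. Suppose it ends with $K^*$ elements and value $Z^G$. The main theorem of [11], their Theorem 4.1, has three parts. For $z\in C(\theta)$ it gives

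$$Z-Z^G\le \frac{K^*}{K}\,\alpha^{K^*}D,\tag{1.3}$$

it gives

$$Z-Z^G\le\alpha^{k+1}D-(K-k-1)\theta,\qquad k=0,\dots,K-1,\tag{1.4}$$

provided that $0\le\theta/D\le\alpha^k/K$, and it shows that (1.4) is attained on suitable intervals of $\theta/D$. The well-known guarantee $Z^G\ge(1-\alpha^K)Z$ is the case $\theta=0$, $z(\emptyset)=0$, $k=K-1$.

The proof in [11] computes the value of a parametric linear program by duality. It treats $\theta<0$ by a separate transformation. It divides (1.4) into two cases according to the value of $K^*$, and deduces one of them from (1.3). The worst cases come from a family of matrices whose analysis is partly deferred to [6]. We know of no other proof of the full theorem.

For nondecreasing functions a much shorter argument is standard: each step multiplies the gap $Z-z(S)$ by at most $\alpha$. See Krause and Golovin [8], or Claims 1 and 2 of Chakrabarty and Cote [3]. We do not shorten that argument, and we claim nothing new for that special case. Our aim is to obtain the whole theorem for about the same effort.

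The standard argument has been adapted to functions that may decrease. The closest result is that of Krause, Singh and Guestrin [9], who obtain a guarantee of the form $(1-1/\mathrm e)(Z-K\theta)$ for sensor placement. When $\theta>0$ this is weaker than (1.4) with $k=K-1$, and it takes no account of $K^*$. Mualem and Feldman [10], and Chen and Kuhnle [4] for a heuristic with deletions, use similar recurrences with other measures of non-monotonicity.

We let the heuristic stand still instead of stopping, and we add $\theta$ to the gap for each iteration that remains. This enlarged gap starts at $D$, ends at $Z-Z^G$, and contracts by the factor $\alpha$ at every iteration. That is (1.4), with no restriction on $\theta$. Once the heuristic stands still, the enlarged gap falls linearly, and that is (1.3).

The ingredients have precedents. Adding $\theta|S|$ to $z$ is the transformation used in [11] for $\theta<0$. Standing still amounts to selecting dummy elements, as in Buchbinder, Feldman, Naor and Schwartz [2]. Our worst-case function is a symmetric variant of an example of Conforti and Cornuéjols [5]; see also [1, Section 3.3]. The contribution here is to combine these so that the linear program is not needed.

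Section 2 proves the two elementary facts that we use. Section 3 states and proves the theorem. No cited result is used in the proofs.

## 2. Increments of submodular set functions

The first proposition is the classical characterization by diminishing increments.

**Proposition 2.1.** *A set function $z$ is submodular if and only if $\rho_j(S)\ge\rho_j(T)$ whenever $S\subseteq T\subseteq N$ and $j\in N-T$.*

**Proof.** For necessity, apply (1.2) to $S\cup\{j\}$ and $T$. For sufficiency, add the elements of $A-B$ one at a time both to $A\cap B$ and to $B$. Each gains at least as much in the first case as in the second, so $z(A)-z(A\cap B)\ge z(A\cup B)-z(B)$. $\square$

The second is essentially Proposition 4.1 of [11], arranged so that the sign of $\theta$ does not matter.

**Proposition 2.2.** *Let $z\in C(\theta)$, let $S$ be a proper subset of $N$, and put $\rho=\max\{0,\max_{j\notin S}\rho_j(S)\}$. Then $\rho+\theta\ge0$ and*

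$$Z-z(S)\le K\rho+|S|\theta .$$

**Proof.** Any $j\notin S$ gives $\rho\ge\rho_j(S)\ge-\theta$. Let $T$ be optimal in (1.1), and build $S\cup T$ one element at a time. Starting from $T$, each increment is at least $-\theta$. Starting from $S$, each is at most $\rho$, by Proposition 2.1. Hence

$$Z-|S-T|\theta\le z(S\cup T)\le z(S)+|T-S|\rho .$$

Therefore $Z-z(S)\le |T|\rho+|S|\theta-|S\cap T|(\rho+\theta)\le K\rho+|S|\theta$. $\square$

## 3. Bounds for the greedy heuristic

We write the heuristic so that it always performs $K$ iterations.

**The greedy heuristic**

*Initialization.* Put $S^0=\emptyset$.

*Iteration $t$* ($t=0,\dots,K-1$). Compute $\rho_t=\max\{0,\max_{j\notin S^t}\rho_j(S^t)\}$. If $\rho_t>0$, form $S^{t+1}$ by adding to $S^t$ any element that attains $\rho_t$. If $\rho_t=0$, put $S^{t+1}=S^t$.

Let $Z^G=z(S^K)$ and $K^*=|S^K|$. In both cases $z(S^{t+1})-z(S^t)=\rho_t$. If the set is unchanged at one iteration, it is unchanged at all later ones. So $Z^G$ and $K^*$ are the same as for the heuristic of [11], and $\rho_t=0$ exactly when $t\ge K^*$.

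**Theorem 3.1.** *Let $\theta$ be real and $z\in C(\theta)$. However ties are broken,*

(a) $\displaystyle Z-Z^G\le\frac{K^*}{K}\,\alpha^{K^*}D$,

(b) $Z-Z^G\le\alpha^{k+1}D-(K-k-1)\theta$ *for $k=0,\dots,K-1$.*

*Moreover,*

(c) *for every $K\ge1$ and $\theta\le1/K$ there are a function in $C(\theta)$ with $D=1$ and a way of breaking ties such that* (b) *is an equality when*

$$\frac{\alpha^{k+1}}{K}\le\theta\le\frac{\alpha^k}{K}\quad(0\le k\le K-2),\qquad\text{or}\qquad \theta\le\frac{\alpha^{k}}{K}\quad(k=K-1).$$

*In these ranges $K^*=k+1$, except that $K^*=k$ when $\theta=\alpha^k/K$.*

When $D>0$, division by $D$ gives the ratios stated in [11]. The further bound $\alpha^{k+1}$ stated there for $\theta\ge0$ is immediate from (b). Since $Z\ge z(\emptyset)$, we have $\theta/D\le1/K$, so (c) covers every possible value of $\theta/D$.

The most frequently used consequence is obtained by taking $k=K-1$ in (b) and (c).

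**Theorem 3.2.** *If $z\in C(\theta)$, then $Z-Z^G\le\alpha^KD$. In particular, if $z$ is submodular and nondecreasing and $z(\emptyset)=0$, then*

$$Z^G\ge(1-\alpha^K)Z\ge(1-1/\mathrm e)Z,$$

*and for every $K$ the first inequality can be an equality with $Z>0$.*

**Proof of Theorem 3.1.** Define

$$g_t=Z-z(S^t)+(K-t)\theta,\qquad t=0,\dots,K,$$

so that $g_0=D$ and $g_K=Z-Z^G$. Let $t<K$. We have $|S^t|\theta\le t\theta$, because either $|S^t|=t$, or else $\rho_t=0$ and then $\theta=\rho_t+\theta\ge0$. Proposition 2.2 therefore gives

$$g_t\le K(\rho_t+\theta)=K(g_t-g_{t+1}).\tag{3.1}$$

Thus $g_{t+1}\le\alpha g_t$, and

$$g_t\le\alpha^tD,\qquad t=0,\dots,K.\tag{3.2}$$

(a) Put $s=K^*$. If $s<K$, then $\rho_s=0$, and (3.1) gives $\theta\ge g_s/K$. So, whether $s<K$ or $s=K$,

$$Z-Z^G=g_s-(K-s)\theta\le\frac sK\,g_s\le\frac sK\,\alpha^sD .$$

(b) Since $Z^G\ge z(S^{k+1})$, this is (3.2) with $t=k+1$.

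(c) Let $N$ be the union of disjoint sets $A$ and $B$, each with $K$ elements. Writing $a=|S\cap A|$ and $b=|S\cap B|$, define

$$z(S)=1-\alpha^a\Bigl(1-\frac bK\Bigr)-\theta|S|.\tag{3.3}$$

Then $z(\emptyset)=0$, and

$$\rho_j(S)=\begin{cases}\dfrac{\alpha^a}{K}\Bigl(1-\dfrac bK\Bigr)-\theta, & j\in A-S,\\[2ex] \dfrac{\alpha^a}{K}-\theta, & j\in B-S.\end{cases}$$

These increments are nonincreasing in $a$ and $b$, and they lie between $-\theta$ and $1/K-\theta$. Hence $z\in C(\theta)$ by Proposition 2.1. Also, for $|S|\le K$,

$$z(S)\le|S|(1/K-\theta)\le1-K\theta=z(B),$$

so $Z=1-K\theta$ and $D=1$.

While $b=0$, all the increments equal $\alpha^a/K-\theta$. The heuristic may therefore select only elements of $A$, and it does so until $\alpha^a\le K\theta$ or $a=K$. This gives the stated values of $K^*$, and

$$Z-Z^G=\alpha^{K^*}-(K-K^*)\theta.\tag{3.4}$$

For $K^*=k+1$ this is equality in (b). It is also equality for $K^*=k$ and $\theta=\alpha^k/K$, because then $\alpha^k-\theta=\alpha^{k+1}$. $\square$

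**Example.** Take $K=3$ and $\theta=1/6$ in (3.3), so that $Z=1/2$. The heuristic selects two elements of $A$, with gains $1/6$ and $1/18$, and then stands still. We find

$$g_0=1,\qquad g_1=\tfrac23,\qquad g_2=\tfrac49,\qquad g_3=\tfrac49-\tfrac16=\tfrac5{18}.$$

The error $5/18$ equals the bound (b) for $k=1$.

We close the section with three remarks.

First, the exception in (c) cannot be avoided. In [11], equality in (b) and $K^*=k+1$ are asserted together on the closed interval. But suppose that $\theta=\alpha^kD/K$ and $K^*=k+1$. The last element selected has positive gain, so (3.2) gives

$$Z-Z^G<Z-z(S^k)\le\alpha^kD-(K-k)\theta=\alpha^{k+1}D-(K-k-1)\theta .$$

The slip affects only the count of steps. If the heuristic is allowed to take a step of zero gain, (3.3) satisfies the assertion as printed.

Second, (3.3) also attains (a) for every value of $K^*$. For $0\le s<K$, take $\theta=\alpha^s/K$. Then $K^*=s$, and (3.4) equals $(s/K)\alpha^s$. For $K^*=K$, take $\theta=0$.

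Third, like the examples of [11], the function (3.3) is a location problem with fixed cost $\theta$, although it has more clients. Take as clients the points $(x_0,\dots,x_K)$ of $\{1,\dots,K\}^{K+1}$. Let the $i$th element of $A$ serve those with $x_i=1$, and let the $i$th element of $B$ serve those with $x_0=i$. The fraction of clients not served by $S$ is $\alpha^a(1-b/K)$. Grids of this kind appear in Feige's partition systems [7].

## 4. Future work

The $R$-step greedy heuristic is analyzed in [11] only for nondecreasing functions, and the bound is shown to be tight only when $R$ divides $K$. It would be interesting to know whether a quantity like $g_t$ gives sharp bounds for that heuristic on all of $C(\theta)$. We have not pursued this question.
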